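# Visual Search from Second-Order Statistics: Optimal Exponents in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Avraham and Lindenbaum model the identities of search candidates as binary variables whose covariance decays exponentially with feature distance, and they direct attention by linear estimation. We ask how much any algorithm can gain from this information.

Consider $n$ independent uniform candidates in a cube of fixed dimension $m$. Charge one unit for each distractor examined and each target missed. We prove that the minimax expected loss, over all binary label fields with a given constant mean and exponential covariance, is

$$n^{\max\{m/(m+2),\ (2m-2)/(2m+1)\}}$$

up to a factor $O(\log^2 n)$. The dominant source of difficulty changes at dimension four.

The underlying fact is geometric. For binary labels, the exponential covariance forces the target region to be locally close to half-spaces. As a consequence, for $m\ge2$, the best linear estimate from $N$ preselected points is polynomially suboptimal in mean square error for every such field. We also determine the optimal static and dynamic estimation exponents.

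## 1. Introduction

A visual search presents candidates to an expensive recognizer, one at a time. Similar candidates tend to share an identity, so each answer says something about the candidates that remain. Avraham and Lindenbaum [AL03] sought both an algorithm that exploits this fact and a bound on what any algorithm can achieve.

In a deterministic model, and for the first target, they obtained both. For the later targets they turned to random labels $l(x)\in\{0,1\}$, with mean $\mu$ and a covariance of the form

$$\operatorname{cov}(l(x),l(z))=\mu(1-\mu)e^{-\lambda\|x-z\|}.\tag{1}$$

They ranked the candidates by the best linear estimate of their labels, and evaluated this method experimentally. The performance attainable in the stochastic model was left undetermined.

Linear estimation appears to be the natural use of (1). Among real-valued fields with these moments there is a Gaussian one, and for it the linear estimate is optimal. Binary labels, however, satisfy

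$$2\cdot\mathbf 1[l(x)=l(z)\ne l(y)]=\mathbf 1[l(x)\ne l(y)]+\mathbf 1[l(y)\ne l(z)]-\mathbf 1[l(x)\ne l(z)].\tag{2}$$

Pair statistics therefore determine how often the midpoint of a segment disagrees with both ends. Under (1), this happens with probability $O(d^2)$ for a segment of length $d$. At small scales, both the target region and its complement must be nearly convex, and so the boundary between them must be nearly flat.

We make this argument sharp and derive a search algorithm from it. We then construct fields with exactly the covariance (1) on which no algorithm does substantially better. Below dimension four, the main cost comes from small isolated groups of targets. Above dimension four, it comes from shallow bumps on the boundary.

The same analysis settles the estimation problem. For fixed $m\ge2$, the minimax mean square error after $N$ recognizer calls is $N^{-\alpha}$ up to logarithmic factors, with the following exponents.

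| Method | $m=2$ | $m=3$ | $m=4$ | General $m$ |
|---|---|---|---|---|
| Static, linear | $1/2$ | $1/3$ | $1/4$ | $1/m$ |
| Static, unrestricted | $3/5$ | $3/7$ | $1/3$ | $3/(2m+1)$ |
| Dynamic, unrestricted | $1$ | $2/3$ | $1/2$ | $\min\{2/m,\ 3/(2m-2)\}$ |

The first row is classical. The other two are proved here, with no separate assumption on the smoothness, connectivity or thickness of the target region.

Section 2 reviews related work, and Section 3 gives the model and the main theorems. Section 4 contains the geometric analysis. Section 5 proves the lower bounds, and Section 6 presents the algorithm. Section 7 compares the three kinds of estimation.

## 2. Related Work

Garnett et al. [GKX+12] study the collection of positive examples as a Bayesian decision problem, given a full probability model. Our algorithm has no such model, while our lower bounds hold even for algorithms that have one.

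Jiang and Rostamizadeh [JR21] find all positives with $\tilde O(n^{(m-1)/m})$ excess queries. They assume that the positive region has finitely many components and is nowhere too thin. Our exponent is smaller for $m\ge3$, but the objectives differ, since we allow misses and charge for them.

Linear estimation of binary variables is known in geostatistics as indicator kriging [Jou83]. Ritter [Rit00] presents the theory of optimal approximation from a covariance, including the Gaussian case, where adaptivity essentially does not help.

Korostelev and Tsybakov [KT93] estimate regions bounded by a graph of assumed Hölder smoothness $s$, at the static rate $N^{-s/(s+m-1)}$. Korostelev [Kor99] and Castro and Nowak [CN08] treat sequential sampling, where the corresponding rate is $N^{-s/(m-1)}$. Castro, Willett and Nowak [CWN05] obtain rates near $N^{-1/(m-1)}$ for piecewise constant functions under conditions on the boundary. In our bounds the value $s=3/2$ emerges from the covariance, together with a separate term for isolated components.

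Our algorithm borrows two familiar tools. One is Donoho's representation by a flat cut in each dyadic cube [Don99]. The other is active learning in shrinking bands around a hyperplane [BBZ07, ABL17].

The slope of a set's covariance at zero measures its perimeter [Mat75, Gal11]. Cesaroni and Novaga [CN20] and Knüpfer and Shi [KS21] study the next term in related expansions. The principle that near-additivity of a cut metric along lines forces its cuts to resemble half-spaces is central to Cheeger, Kleiner and Naor [CKN11], who work in the Heisenberg group. We prove a Euclidean version with the sharp exponent, which the optimal rates require.

Deciding which covariances belong to binary fields is a delicate problem; see Emery et al. [ELMM26]. Our exact constructions combine Poisson mosaics [Swi65], Pólya's representation of convex functions [Pol49] and Matheron's turning bands [Mat73].

## 3. Framework

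### 3.1. The context

The feature space is $U=[0,1]^m$. A *field* is a jointly measurable random function $l:U\to\{0,1\}$. Its target region is $A=\{x:l(x)=1\}$.

The candidates $x_1,\dots,x_n$ are uniform in $U$, and are independent of each other and of $l$. A search algorithm sees their positions. It calls the recognizer on candidates of its choice, learns their labels, and decides when to stop. It may be randomized.

### 3.2. Models of inner-scene similarity

For $0<\mu<1$ and $\lambda>0$, let $\mathcal E(\mu,\lambda)$ be the class of fields with mean $\mu$ and covariance (1). We also consider the following classes.

**Definition 3.1** For $1\le b\le3$ and $K>0$, the class $\mathcal F_b(K)$ consists of the fields such that, for all $x,z\in U$,

$$P\big(l(x)\ne l(z)\big)\le K\|x-z\|,\qquad P\Big(l(x)=l(z)\ne l\big(\tfrac{x+z}2\big)\Big)\le K\|x-z\|^b.\tag{3}$$

By (2), both conditions depend only on second-order statistics. Under (1), the two probabilities at distance $d$ are

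$$2\mu(1-\mu)(1-e^{-\lambda d})\qquad\text{and}\qquad\mu(1-\mu)(1-e^{-\lambda d/2})^2.$$

Hence $\mathcal E(\mu,\lambda)\subset\mathcal F_2(\lambda+\lambda^2)$. More generally, a constant mean and an isotropic covariance $\gamma(d)=\gamma(0)-ad+O(d^b)$ imply (3) for some $K$.

### 3.3. Measures of performance

The *loss* of a search is the number of examined distractors plus the number of unexamined targets.

We also consider *estimation procedures*. These may call the recognizer at any points of $U$, and they return a real function $\hat l$. Their *risk* is $E\int_U(\hat l-l)^2$.

A *static* procedure chooses its $N$ points in advance. A *dynamic* procedure chooses points sequentially and makes at most $N$ calls in expectation. A static procedure is *linear* if each $\hat l(x)$ is an affine function of the answers.

Below, $c$ and $C$ denote positive constants that depend only on $m$ and on the parameters of the class. They may change from line to line.

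### 3.4. Main results

Let $\mathcal C$ be either $\mathcal F_b(K)$ or $\mathcal E(\mu,\lambda)$. In the second case set $b=2$. Define

$$\theta=\max\Big\{\frac m{m+b},\ \frac{2m-2}{2m+b-1}\Big\}.$$

**Theorem 3.1** Fix $m\ge1$. For all sufficiently large $n$:

1. There is a field in $\mathcal C$ on which every search algorithm has expected loss at least $cn^\theta$, even if it knows the law of the field.
2. There is an algorithm, depending only on $m$, $b$ and $n$, whose expected loss is at most $Cn^\theta\log^2n$ on every field in $\mathcal C$.

**Theorem 3.2** Fix $m\ge2$. For all sufficiently large $N$:

1. On every field in $\mathcal E(\mu,\lambda)$, the least risk of a static linear procedure is $\Theta(N^{-1/m})$.
2. The minimax static risk over $\mathcal C$ is $N^{-(b+1)/(2m+b-1)}$, up to logarithmic factors.
3. The minimax dynamic risk over $\mathcal C$ is $N^{-\min\{b/m,\ (b+1)/(2m-2)\}}$, up to logarithmic factors.

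The two parts of Theorem 3.1 are proved in Sections 5 and 6. Theorem 3.2 is proved in Section 7.

## 4. Deterministic Analysis of the Target Region

### 4.1. Notations

In this section $A$ is an arbitrary measurable set, $l=\mathbf 1_A$, and constants depend only on $m$. We write $|S|$ for volume. For a cube $S$, the concentric cube with $t$ times the side is $tS$. Half-spaces may be open or closed, and may contain or miss the cube under discussion.

### 4.2. A measure of flatness

**Definition 4.1** A pair $(x,z)$ is *alternating* if $l(x)=l(z)\ne l((x+z)/2)$. The *defect* $\eta(S)$ of a cube $S$ is the fraction of pairs in $S\times S$ that are alternating.

**Theorem 4.1** For every cube $S$ there is a half-space $H$ such that

$$|(A\triangle H)\cap S|\le C|S|\sqrt{\eta(5\sqrt m\,S)}.$$

The square root cannot be improved for $m\ge2$. In a fixed cube around the origin, the set $\{x_m<\varepsilon x_1^2\}$ is at distance at least $c\varepsilon$ from every half-space. Its defect is $O(\varepsilon^2)$, since both ends of an alternating pair lie within $O(\varepsilon)$ of its boundary.

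Where one label dominates, no square root is lost.

**Claim 4.2** Let $Q$ be a cube. If a label occupies volume at most $|Q|/2$ in $3Q$, then it occupies volume at most $9^m\eta(3Q)|Q|$ in $Q$.

**Proof:** Scale $Q$ to side 1, and let $y\in Q$ have this label. For $h\in[-1,1]^m$, both $y\pm h$ lie in $3Q$. They both have the other label for a set of $h$ of volume at least $2^m-1\ge1$. Integrate over $y$, noting that $(y,h)\mapsto(y-h,y+h)$ does not decrease volume. ∎

### 4.3. Two preliminary claims

Let $B$ be the open ball of radius 5 around the origin. Let $V$ be the measure of the alternating pairs in $B\times B$.

**Claim 4.3** For every $\varepsilon>0$ there is $V_0>0$ such that, if $V\le V_0$, then $|(A\triangle H_0)\cap B|\le\varepsilon$ for some half-space $H_0$.

**Proof:** Otherwise there are indicators $l_k$ with $V\to0$ that stay at distance more than $\varepsilon$ from all half-spaces. Pass to a weak limit $p:B\to[0,1]$ in $L^2(B)$.

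With $y=(x+z)/2$, the indicator of alternation is

$$l(y)+l(x)l(z)-l(x)l(y)-l(y)l(z).$$

After a change of variables, each quadratic term is the integral of $l\otimes l$ against a bounded kernel. Since $l_k\otimes l_k\to p\otimes p$ weakly, we obtain

$$\iint_{B\times B}\big[p(x)p(z)(1-p(y))+(1-p(x))(1-p(z))p(y)\big]\,dx\,dz=0.$$

Let $E_1=\{p>0\}$ and $G_1=\{y:(\mathbf 1_{E_1}*\mathbf 1_{E_1})(2y)>0\}$. The set $G_1$ is open, and the last equation gives $p=1$ almost everywhere on it. Thus every point of $G_1$ is a density point of $E_1$.

Conversely, the midpoint of any two density points of $E_1$, equal or distinct, belongs to $G_1$. So $G_1$ is exactly the set of these density points. It is open and midpoint convex, hence convex.

In the same way, $\{p<1\}$ agrees almost everywhere with an open convex set $G_0$ on which $p=0$ almost everywhere. The sets $G_0$ and $G_1$ are disjoint and cover $B$ up to a null set. Separating them gives $p=\mathbf 1_{H_0}$ for a half-space $H_0$. Then

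$$\int_B|l_k-p|=\int_B\big(p+l_k(1-2p)\big)\longrightarrow0,$$

a contradiction. ∎

For $m\ge2$, let $D$ be the open unit ball of $\mathbb R^{m-1}$. For a function $w$ on $D$ put

$$\Delta w(x,z)=\tfrac12\big(w(x)+w(z)\big)-w\big(\tfrac{x+z}2\big).$$

The next claim is a standard inequality of Whitney type. We include a proof.

**Claim 4.4** For $w\in L^1(D)$ there is an affine function $a$ with $\int_D|w-a|\le C\iint_{D\times D}|\Delta w|$.

**Proof:** Let $Tw(x)$ be the average of $2w((x+z)/2)-w(z)$ over $z\in D$. Apart from a rank-one term, $T$ is a rescaled convolution with the indicator of a ball. It is therefore compact on $L^1(D)$, and its values are continuous functions. Also $\|w-Tw\|_1\le C\iint|\Delta w|$.

If the claim fails, there are functions $w_k$ of norm 1, at distance 1 from the affine functions, with $\iint|\Delta w_k|\to0$. By compactness of $T$, a subsequence converges in $L^1$. Its limit satisfies $w=Tw$ and $\Delta w=0$. A continuous function with $\Delta w=0$ is affine, a contradiction. ∎

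### 4.4. Proof of Theorem 4.1

By scaling, it suffices to find $H$ such that $A\triangle H$ has volume at most $C\sqrt V$ in the unit ball. Fix a small $\varepsilon=\varepsilon(m)$. We may assume $V\le\min(V_0,1)$, since otherwise any $H$ will do. Write points as $(x',t)$, and rotate so that Claim 4.3 gives $H_0=\{t<t_0\}$.

**Step 1: $A$ is close to the region under a graph.** Let $h$ have density proportional to $\mathbf 1_D(h')(1-|h_m|)_+$. When $m=1$, omit the primed coordinates. On $Z=D\times[-3,3]$ define

$$u(y)=E\,l(y+h),\qquad q(y)=P\big((y-h,y+h)\text{ is alternating}\big).$$

All points involved lie in $B$, so $\int_Zq\le CV$.

By symmetry of $h$, the probability that both $y\pm h$ have label 1, minus the probability that both have label 0, is $2u(y)-1$. Consequently,

$$q(y)\ge|2u(y)-1|\quad\text{whenever }l(y)\ne\mathbf 1[u(y)>1/2].\tag{4}$$

Let $u_0$ be the corresponding average for $H_0$. It satisfies $\partial_tu_0=-(1-|t-t_0|)_+$. The density of $h$ and its derivative in $h_m$ are bounded. Hence $u-u_0$ and $\partial_t(u-u_0)$ are uniformly $O(\varepsilon)$ on $Z$. Choose $\varepsilon$ so that both are at most $1/8$ in absolute value.

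If $|t_0|>2$, then $u_0=\mathbf 1_{H_0}$ on the unit ball. By (4), $q\ge1/2$ on the part of $A\triangle H_0$ in that ball. This part has volume at most $CV$, and we are done.

Suppose $|t_0|\le2$. Then:

- $u\ge3/4$ for $t\le t_0-1/2$;
- $u\le1/4$ for $t\ge t_0+1/2$;
- $\partial_tu\le-1/4$ between these heights.

Thus $u=1/2$ on the graph of a continuous function $w:D\to(t_0-\frac12,t_0+\frac12)$, and $|2u-1|\ge|t-w(x')|/12$ throughout $Z$.

Call $t\in[-3,3]$ *exceptional* for $x'$ if $l(x',t)\ne\mathbf 1[t<w(x')]$. Let $e(x')$ be the measure of these values. The integral of $|t-w(x')|$ over them is at least $e(x')^2/4$. By (4),

$$\int_De^2\le CV,\qquad\text{and so}\qquad\int_De\le C\sqrt V.\tag{5}$$

For $m=1$ this completes the proof.

**Step 2: the graph is nearly affine.** Fix $x',z'\in D$, with midpoint $y'$. Let $v(x',z')$ be the area of the pairs $(s,t)\in[-3,3]^2$ for which $((x',s),(z',t))$ is alternating. Then $\iint v\le V$.

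Put $k=|\Delta w(x',z')|/2\le1/2$. If $\Delta w>0$, consider the square

$$w(x')-k<s<w(x'),\qquad w(z')-k<t<w(z').$$

For these values, both ends lie below the graph and the midpoint lies above it. If $\Delta w<0$, use the intervals of length $k$ just above the graph, for which the positions are reversed.

In either case the pair is alternating unless one of its three heights is exceptional. Writing $\bar e=e(x')+e(z')+2e(y')$, we get $v\ge k^2-k\bar e$. Hence $k\le\bar e+\sqrt v$.

Integration, (5) and Cauchy–Schwarz give $\iint|\Delta w|\le C\sqrt V$. Take $a$ from Claim 4.4 and let $H=\{t<a(x')\}$. Then

$$|(A\triangle H)\cap Z|\le\int_De+\int_D|w-a|\le C\sqrt V.\qquad∎$$

## 5. Bounds on All Search Algorithms

### 5.1. Independent hidden regions

**Definition 5.1** A field *hides $M$ regions at size $n$* if there is side information, independent of the candidates, with the following properties on an event of probability at least $c$:

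- It specifies at least $M$ disjoint regions $Z_i\subset U$, and all labels outside them.
- Given this information, the label is constant on each $Z_i$. These labels are independent Bernoulli variables with a parameter $p\le1/2$.
- Each region satisfies $np|Z_i|\ge c$.

**Claim 5.1** For such a field, every search has expected loss at least $cM$. Every estimation procedure satisfies

$$E[\text{calls}]+n\cdot\text{risk}\ge cM.$$

**Proof:** Condition on the side information, the candidates, the algorithm's randomness, and the labels of all regions except $Z_i$. These determine whether the algorithm ever makes a call in $Z_i$.

Let $n_i$ be the number of candidates in $Z_i$. A search that enters $Z_i$ loses at least $1-p$ there in expectation. A search that does not enter loses $pn_i$. The variable $n_i$ is binomial with mean at least $c/p$, so the Paley–Zygmund inequality gives $E\min(1-p,pn_i)\ge c$.

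An estimation procedure either spends a call in $Z_i$, or incurs risk at least $p(1-p)|Z_i|\ge c/n$ there. Sum over $i$. ∎

### 5.2. Two difficult families

We obtain fields by *coloring* a random partition: each cell independently receives label 1 with probability $\mu$. The covariance of two labels is then $\mu(1-\mu)$ times the probability that the two points share a cell.

**Definition 5.2** A random partition of $\mathbb R^m$ is *$b$-regular* if it separates two points with a probability $s(d)$ depending only on their distance $d$, and there is $a\in[0,C]$ such that

$$|s(d)-ad|\le Cd^b\quad\text{for all }d>0.$$

The partitions below depend on $n$, but their constants do not.

**Claim 5.2 (Isolated groups)** For large $n$ there is a $b$-regular partition whose coloring hides $cn^{m/(m+b)}$ regions at size $n$. The hiding property persists under dilation by any factor in $[1,2]$.

**Proof:** Put $\delta=n^{-1/(m+b)}$. Place balls of radius $\delta/4$ at the points of $\delta\mathbb Z^m$. Independently make each ball a separate cell with probability $\delta^b$. All remaining points form one background cell. Apply a uniform shift modulo the lattice and a uniform rotation.

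For $d<\delta/2$, two points at distance $d$ cannot lie in different balls. Hence

$$s(d)=2\delta^b\,|B_0\setminus(B_0+h)|,$$

where $B_0$ is a ball of radius $1/4$ and $\|h\|=d/\delta$. The last volume equals that of the central slab of $B_0$ of width $\|h\|$. It is therefore $a_0\|h\|+O(\|h\|^3)$, with $a_0$ depending only on $m$.

With $a=2a_0\delta^{b-1}$, we obtain $|s(d)-ad|\le C\delta^{b-3}d^3\le Cd^b$. For $d\ge\delta/2$, both $s(d)\le2\delta^b$ and $ad$ are $O(d^b)$. The partition is thus $b$-regular.

With probability $1-\mu$, the background has label 0. At least $c\delta^{-m}$ balls lie inside $U$, and their labels are independent with $p=\mu\delta^b$. Reveal the positions of the balls and all other labels. Since $n\delta^{m+b}=1$, Definition 5.1 is satisfied. A bounded dilation changes only the constants. ∎

**Claim 5.3 (Shallow bumps)** For $m\ge2$ and large $n$, there is a $b$-regular partition whose coloring hides $cn^{(2m-2)/(2m+b-1)}$ regions at size $n$. The hiding property persists under dilation by any factor in $[1,2]$.

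**Proof:** Put

$$r=n^{-2/(2m+b-1)},\qquad\omega=r^{(b+1)/2},\qquad\sigma=\omega/r,\qquad\Lambda=2\sqrt m.$$

Note that $\sigma\le1$ and $n\omega=r^{1-m}$. Fix a nonzero smooth function $0\le\varphi\le1$ with compact support in $(0,1)^{m-1}$. With independent fair bits $\xi_j\in\{0,1\}$, let

$$\psi(x')=\omega\sum_{j\in\mathbb Z^{m-1}}\xi_j\,\varphi(x'/r-j).$$

The cells are the layers $k\Lambda<x_m-\psi(x')\le(k+1)\Lambda$, for $k\in\mathbb Z$. Apply a uniform shift in $[0,r]^{m-1}\times[0,\Lambda]$ and a uniform rotation. The shifted function $\psi$ is stationary. Its first derivatives are $O(\sigma)$, and its third derivatives are $O(\sigma/r^2)$.

In the coordinates of the layers, a displacement of length $d$ is $d(\cos\beta\cdot e,\sin\beta)$. Here $e$ is a random unit vector of $\mathbb R^{m-1}$. The angle $\beta\in(-\pi/2,\pi/2)$ is independent of $e$ and has a bounded symmetric density. Put $\ell=d\cos\beta$ and

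$$Y_d=\frac{\psi(\ell e/2)-\psi(-\ell e/2)}{\ell},\qquad Y_0=\partial_e\psi(0).$$

For $d$ below a fixed constant, averaging over the vertical shift gives

$$\frac{\Lambda s(d)}d=E\big|\sin\beta-Y_d\cos\beta\big|=E|\sin\beta|+F(d),$$

where $F(d)=E\big(|Y_d|\cos\beta-|\sin\beta|\big)_+$. The second equality follows by pairing $\beta$ with $-\beta$.

The integrands of $F(d)$ and $F(0)$ vanish unless $|\tan\beta|\le C\sigma$, an event of probability at most $C\sigma$. Taylor's theorem gives $|Y_d-Y_0|\le C\sigma\min(1,d^2/r^2)$. Since $0\le b-1\le2$,

$$|F(d)-F(0)|\le Cr^{b-1}\min(1,d^2/r^2)\le Cd^{b-1}.$$

This proves regularity for small $d$, with $a=(E|\sin\beta|+F(0))/\Lambda$. For the remaining $d$ it follows from $s\le1$ and $a\le C$.

With probability at least $c$, a reference hyperplane $x_m=k\Lambda$ passes within $1/4$ of the center of $U$, and the two adjacent layers have different colors. No other interface then meets $U$. At least $cr^{1-m}$ of the regions

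$$Z_j=\{k\Lambda<x_m\le k\Lambda+\omega\varphi(x'/r-j)\}$$

lie in $U$. Each has volume at least $c\omega r^{m-1}=c/n$. The bit $\xi_j$ determines the label of $Z_j$ and affects no other point of $U$. Reveal everything except the bits of these regions. Again, dilation changes only the constants. ∎

### 5.3. Exactly exponential covariance

The covariances just constructed are not exponential. The next claim corrects this while keeping a fixed probability of the difficult case.

**Claim 5.4** Let $\Pi$ be 2-regular and let $\lambda>0$. There is a random partition of $U$ in which points at distance $d$ share a cell with probability exactly $e^{-\lambda d}$. On an event of probability at least $c$, independent of $\Pi$, it is the restriction to $U$ of a dilation of $\Pi$ by an independent factor in $[1,2]$.

**Proof:** We smooth the separation probability, compensate for it using random slabs, and finally adjust the rate $\lambda$.

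*Smoothing.* Let $\tau$ have a smooth density $\chi$ supported in $[1/2,1]$, and dilate $\Pi$ by $1/\tau$. The separation probability becomes $\bar s(d)=a(E\tau)d+k(d)$, where

$$k(d)=\int\big(s(y)-ay\big)\,\chi(y/d)\,\frac{dy}d.$$

Differentiating the kernel gives

$$|k^{(j)}(d)|\le C_jd^{2-j}\qquad(j\ge0).\tag{6}$$

*Slabs.* Suppose that $F$ is continuous, positive, decreasing and convex on $[0,\sqrt m]$, with $F(0)=1$. Extend it by a constant to the right. Pólya's representation gives $F(t)=E(1-t/W)_+$ for a random $W\in(0,\infty]$.

Take $q\ge1$ with $2q+1\ge m$, and embed $U$ in $\mathbb R^{2q+1}$. Partition this space into parallel slabs of width $W$, with a uniform unit normal $u$ and a uniform offset. When $W=\infty$, use one cell. Points of $U$ at distance $d$ share a slab with probability $E\,F(d|u_1|)$.

To invert this transform, let $(\mathcal DG)(t)=tG'(t)$ and

$$\mathcal P=\prod_{i=0}^{q-1}\Big(1+\frac{\mathcal D}{2i+1}\Big).$$

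The moments of $|u_1|$ are $E|u_1|^j=\prod_i(2i+1)/(j+2i+1)$. So $|u_1|$ is distributed as a product of independent variables with densities $(2i+1)t^{2i}$ on $[0,1]$. Each of these inverts one factor of $\mathcal P$, because

$$\int_0^1\partial_t\big[t^{2i+1}G(td)\big]\,dt=G(d).$$

Thus $E(\mathcal PG)(d|u_1|)=G(d)$ whenever $G$ is smooth on $(0,\infty)$ and $G,\mathcal DG,\dots,\mathcal D^qG$ are bounded near zero.

*Compensation.* The smooth function $F_0(t)=\mathcal P e^{-t}$ satisfies $F_0(0)=1$, $F_0'(0)\le-1$ and $F_0''(0)\ge1$. Choose $0<\nu\le\lambda$, depending only on $m$ and $\lambda$, such that

$$F_0\ge\tfrac12,\qquad F_0'\le-\tfrac12,\qquad F_0''\ge\tfrac12\qquad\text{on }[0,\nu\sqrt m].$$

Let $F_1=\mathcal P(1-\bar s)$. By (6), $F_1(0+)=1$, and $F_1,F_1',F_1''$ are bounded by $C$ on $(0,\sqrt m]$. For a small constant $\varepsilon>0$, the function

$$F(t)=\frac{F_0(\nu t)-\varepsilon F_1(t)}{1-\varepsilon}$$

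is therefore positive, decreasing and convex on $[0,\sqrt m]$, with $F(0)=1$.

Use the dilated $\Pi$ with probability $\varepsilon$. Otherwise use the slab partition for $F$. The probability of sharing a cell is

$$\varepsilon(1-\bar s(d))+e^{-\nu d}-\varepsilon(1-\bar s(d))=e^{-\nu d}.$$

*The rate.* Refine the partition by independent isotropic Poisson hyperplanes, with mean $(\lambda-\nu)d$ crossings on a segment of length $d$. The probability of sharing a cell becomes $e^{-\lambda d}$. With probability at least $c$, none of these hyperplanes meets $U$. ∎

**Proof of Theorem 3.1(1):** Take whichever of Claims 5.2 and 5.3 gives the exponent $\theta$.

For $\mathcal E(\mu,\lambda)$, apply Claim 5.4 and color the resulting partition. For $\mathcal F_b(K)$, color the partition directly with $\mu=1/2$. By (2) and regularity, this field belongs to $\mathcal F_b(C)$. Use it with probability $\min(1,K/C)$, and use the zero field otherwise.

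In both cases the field belongs to $\mathcal C$ and hides $cn^\theta$ regions at size $n$. Apply Claim 5.1. ∎

## 6. A Dynamic Search Algorithm and Its Performance

The algorithm explores a coarse grid, subdivides the cubes near the boundary, and fits half-spaces in the smallest cubes. It then examines the candidates predicted to be targets. We first describe its two subroutines.

### 6.1. Sampling a region

Fix $A$. Let $\mathcal S$ be the family of sets $(P\cap A)\cup(P'\setminus A)$, where $P,P'\subset U$ are each defined by at most $2m+3$ linear inequalities. Let $p_k(S)$ be the fraction of the first $k$ candidates that lie in $S$.

We use the relative Vapnik–Chervonenkis inequality [BBL05, Theorem 5.1]. If $\mathcal S$ induces at most $\Gamma$ subsets on any $2k$ points, then with probability at least $1-2\zeta$, all $S\in\mathcal S$ satisfy

$$\big|p_k(S)-|S|\big|\le2\sqrt{\max\{p_k(S),|S|\}\,\frac{\log(4\Gamma/\zeta)}k}.$$

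For our family, $\Gamma\le(2k)^C$ uniformly in $A$. Take $\zeta=1/(2n^2)$ and a union bound over $k$. For any fixed $\kappa\in(0,1)$ we obtain $L=C(m,\kappa)\log n$ such that, with probability at least $1-1/n$,

$$\big|p_k(S)-|S|\big|\le\kappa\big(|S|+L/k\big)\quad\text{for all }k\le n,\ S\in\mathcal S.\tag{7}$$

For $L/n\le v\le1$, to *sample $P$ at resolution $v$* means to examine those of the first $\lceil L/v\rceil$ candidates that lie in $P$. Earlier answers are reused.

Under (7), this estimates the volume of every member of $\mathcal S$ contained in $P$ to within $\kappa(|P|+v)$. If $|P|\le Cv$, it takes $O(L)$ calls.

### 6.2. Fitting a half-space

For a cube $Q$, let $\mathcal H$ be the family of half-spaces that leave volume at least $|Q|/16$ of $3Q$ on each side. Write

$$d_Q(H,H')=|(H\triangle H')\cap3Q|,\qquad\operatorname{err}(H)=|(A\triangle H)\cap3Q|.$$

**Claim 6.1** For $H\in\mathcal H$ and $v>0$, there is a slab whose intersection $P(H,v)$ with $3Q$ has volume at most $C_1v$ and contains $(H\triangle H')\cap3Q$ whenever $d_Q(H,H')\le v$. Here $C_1$ depends only on $m$.

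**Proof:** Scale $3Q$ to side 1. Both sides of $H$ have volume at least $c$ in this cube, so both meet a slightly smaller concentric cube. Hence a ball $B'\subset3Q$ of radius at least $c$ is centered on $\partial H$.

Let $x\in(H\triangle H')\cap3Q$ have distance $t>0$ from $\partial H$. After complementing both half-spaces if necessary, $x\in H'\setminus H$.

The points $y\in B'\cap H$ at distance less than $t$ from $\partial H$ have volume at least $ct$. For each of them, either $y\in H\setminus H'$ or $(x+y)/2\in H'\setminus H$. Therefore $d_Q(H,H')\ge2^{-m}ct$. A slab of width $Cv$ around $\partial H$ suffices. ∎

From now on, fix $\kappa=1/\big(8(1+\max\{3^m,C_1\})\big)$.

To *fit* $Q$, start from any $H_0\in\mathcal H$ and put $v_j=2^{-j}|3Q|$. For $j=0,1,\dots$, as long as $v_j\ge L/n$:

- Sample $P(H_j,v_j)$ at resolution $v_j$.
- Among the $H\in\mathcal H$ with $d_Q(H,H_j)\le v_j$, let $H_{j+1}$ minimize the number of errors on this sample.

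Return the last half-space, $H_J$.

**Claim 6.2** Assume (7). Suppose that $3Q\subset U$ and that each label occupies volume at least $|Q|/8$ in $3Q$. Then fitting takes $O(L\log n)$ calls, and for every half-space $H^*$,

$$\operatorname{err}(H_J)\le C\operatorname{err}(H^*)+3L/n.$$

**Proof:** There are $O(\log n)$ rounds, each taking $O(L)$ calls.

Put $e^*=\operatorname{err}(H^*)$. If $e^*>|Q|/16$, the error bound is immediate. Otherwise $H^*\in\mathcal H$, and $d_Q(H^*,H_0)\le v_0$.

Suppose that $d_Q(H^*,H_j)\le v_j$ and $e^*\le v_j/8$. All half-spaces competing in round $j$ agree on $3Q\setminus P(H_j,v_j)$. By (7),

$$\operatorname{err}(H_{j+1})\le e^*+2\kappa(C_1+1)v_j\le e^*+v_j/4.$$

Thus $d_Q(H^*,H_{j+1})\le2e^*+v_j/4\le v_{j+1}$.

Let $j$ be the first index at which $e^*>v_j/8$ or $j=J$. By induction, $d_Q(H^*,H_j)\le v_j$. The later rounds move the half-space by at most $2v_j$ in total. So $\operatorname{err}(H_J)\le e^*+3v_j$, and either $v_j<8e^*$ or $v_j<L/n$. ∎

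### 6.3. The algorithm

The parameters are dyadic lengths $r\le\delta\le1$ with $r^m\ge L/n$. Call a cube $Q$ *interior* if $15\sqrt m\,Q\subset U$.

**Learning stage.** Divide $U$ into cubes of side $\delta$, and process each cube $Q$ as follows.

1. If $Q$ is interior, sample $3Q$ at resolution $|Q|$. If the estimated volume of one label is at most $|Q|/4$, call $Q$ *pure*. Predict the other label throughout $Q$, and stop processing it.
2. Otherwise, if the side of $Q$ exceeds $r$, process its $2^m$ dyadic children.
3. Otherwise the side is $r$. If $Q$ is interior, fit it and predict on $Q$ by the resulting half-space. If not, sample $Q$ at resolution $|Q|$ and predict the majority label of the sample.

Let $\hat A$ be the predicted target region.

**Collection stage.** Examine all remaining candidates in $\hat A$, and stop.

### 6.4. Performance

**Claim 6.3** Put

$$T=L\big(\delta^{-m}+r^{1-m}\log n\big),\qquad R=\delta^b+r^{(b+1)/2}+r^{1-m}L/n.$$

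On every field in $\mathcal F_b(K)$, the learning stage makes at most $CT$ calls in expectation, and $E|A\triangle\hat A|\le CR$. The expected loss of the full search is at most $C(T+nR)$.

**Proof:** Failure of (7) contributes at most 1 to the expected calls or loss, and at most $1/n$ to the expected error volume. We may therefore restrict attention to (7).

The fraction of a cube occupied by its minority label is at most the fraction of pairs with different labels. For a cube $S\subset U$ of side $\rho$, conditions (3) give

$$E[\text{minority fraction of }S]\le C\rho,\qquad E\,\eta(S)\le C\rho^b.\tag{8}$$

Call an interior cube $Q$ *balanced* if both labels occupy volume at least $|Q|/8$ in $3Q$. This property depends only on $A$. By (8), a cube of side $\rho$ is balanced with probability at most $C\rho$.

The estimates in step 1 have error at most $|Q|/8$. So every interior cube that is processed and not declared pure is balanced. In a pure cube, the rejected label occupies at most $3|Q|/8$ of $3Q$.

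*Calls.* At side $\rho$ there are $O(\rho^{1-m})$ non-interior cubes, and $O(\rho^{1-m})$ balanced cubes in expectation. Only these can be subdivided. The expected number of processed cubes is therefore at most $\delta^{-m}+Cr^{1-m}\log n$.

Apart from fitting, each processed cube costs $O(L)$ calls. The expected number of fits is $O(r^{1-m})$, and each costs $O(L\log n)$. The total is at most $CT$.

*Pure cubes.* By Claim 4.2, their total error is at most $C\sum_Q\eta(3Q)|Q|$, where the sum runs over all interior dyadic cubes with sides between $r$ and $\delta$. By (8), its expectation is at most $C\sum_\rho\rho^b\le C\delta^b$.

*Fitted cubes.* By Theorem 4.1 and Claim 6.2, their total error is at most

$$\sum_{\substack{Q\text{ balanced}\\ \text{of side }r}}\Big(C|Q|\sqrt{\eta(15\sqrt m\,Q)}+3L/n\Big).$$

For each interior cube, Cauchy–Schwarz and (8) give

$$E\Big[\mathbf 1[Q\text{ balanced}]\sqrt{\eta(15\sqrt m\,Q)}\Big]\le C\sqrt{r\cdot r^b}.$$

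The expected sum is thus at most $Cr^{(b+1)/2}+Cr^{1-m}L/n$.

*Non-interior cubes.* Those of side $r$ have total volume $O(r)$. The estimates in each have error at most $|Q|/16$, so the prediction error is at most twice the minority volume. By (8), their expected contribution is $O(r^2)$. This is $O(r^{(b+1)/2})$ because $b\le3$. Altogether, $E|A\triangle\hat A|\le CR$.

*Loss.* Each unit of loss is either a call in the learning stage or a candidate in $A\triangle\hat A$. On each final cube, the error set belongs to $\mathcal S$. By (7) with $k=n$, the number of candidates in it is at most $2n$ times its volume, plus $L$. Summing over these cubes gives the bound $C(T+nR)$. ∎

**Proof of Theorem 3.1(2):** Let $\delta$ and $r$ be the smallest dyadic lengths with

$$\delta\ge(L/n)^{1/(m+b)},\qquad r\ge(L/n)^{2/(2m+b-1)}.\tag{9}$$

For large $n$ we have $r\le\delta\le1$, and $b\ge1$ gives $r^m\ge L/n$.

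Both $\delta^{-m}$ and $r^{1-m}$ are at most $n^\theta$. Both $n\delta^b$ and $nr^{(b+1)/2}$ are at most $CLn^\theta$. Claim 6.3 now gives expected loss $O(n^\theta\log^2n)$. Since $\mathcal E(\mu,\lambda)\subset\mathcal F_2(\lambda+\lambda^2)$, this covers both choices of $\mathcal C$. ∎

## 7. Linear, Static and Dynamic Estimation

We now prove the three parts of Theorem 3.2.

### 7.1. Static linear estimation

Copying the label of the nearest point of a regular grid is a linear procedure with risk $O(N^{-1/m})$.

For the lower bound we recall the standard spectral argument. Given any $N$ points $z_i$, at least half of $U$ is farther than $\rho=cN^{-1/m}$ from all of them. Fix such a point $x$. The covariance (1) has spectral density $f(\xi)=c(\lambda^2+\|\xi\|^2)^{-(m+1)/2}$. A linear estimate at $x$ with coefficients $a_i$ has mean square error at least

$$v=\int\Big|e^{\mathrm i\xi\cdot x}-\sum_ia_ie^{\mathrm i\xi\cdot z_i}\Big|^2f(\xi)\,d\xi.$$

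Let $\phi$ be a fixed smooth bump, rescaled to the ball of radius $\rho$ around $x$, with $\phi(x)=1$. Fourier inversion and Cauchy–Schwarz give

$$1=\Big|\phi(x)-\sum_ia_i\phi(z_i)\Big|^2\le Cv\int\frac{|\hat\phi|^2}f\le\frac{Cv}\rho.$$

Hence the risk is at least $cN^{-1/m}$. ∎

### 7.2. Static estimation

Draw $n=N$ uniform points and query all of them. Run the learning stage on these answers, with $r$ as in (9) and $\delta=r$. Return $\mathbf 1_{\hat A}$. By Claim 6.3, the risk is at most

$$C\Big(\frac{\log N}N\Big)^{(b+1)/(2m+b-1)}.$$

For the lower bound, take the field of Claim 5.3 at size $n$, placed in $\mathcal C$ as in Section 5.3. The expected number of hidden regions is at least $cr^{1-m}$, with $r$ and $\omega$ as in that claim.

Because of the uniform vertical shift, a point chosen in advance lies in a hidden region with probability at most $\omega$. The queries therefore hit at most $N\omega=(N/n)r^{1-m}$ regions in expectation.

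Take $n$ to be a sufficiently large constant multiple of $N$. Then $cr^{1-m}$ regions remain unqueried in expectation, and each contributes at least $c/n$ to the risk. The risk is at least $c\omega\ge cN^{-(b+1)/(2m+b-1)}$. ∎

### 7.3. Dynamic estimation

Generate $n$ uniform points and run only the learning stage, with parameters (9). It makes $O(n^\theta\log^2n)$ calls in expectation and has risk $O(n^{\theta-1}\log n)$. Taking $n=\lfloor c(N/\log^2N)^{1/\theta}\rfloor$ respects the budget and gives risk $N^{-(1-\theta)/\theta}$ up to logarithmic factors.

Conversely, Section 5 supplies, for each large $n$, a field in $\mathcal C$ on which $N+n\cdot\text{risk}\ge cn^\theta$. Choose the least $n$ with $cn^\theta\ge2N$. The risk is then at least $N/n\ge cN^{-(1-\theta)/\theta}$. Finally,

$$\frac{1-\theta}\theta=\min\Big\{\frac bm,\ \frac{b+1}{2m-2}\Big\}.\qquad∎$$

## 8. Discussion

For uniform candidates in fixed dimension, we have determined the minimax search exponent of the stochastic model of [AL03]. Two features of the covariance curve play different roles. Its slope at zero limits the amount of boundary between targets and distractors. Its departure from a straight line limits both the bending of this boundary and the volume of small isolated groups.

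A bound on the slope alone is the case $b=1$, with search exponent $m/(m+1)$. The exponential covariance has $b=2$ and a strictly smaller exponent. The gain comes through identity (2), which holds because the labels are binary.

The results have several limits. The constants depend on the dimension, and the constant in Theorem 4.1 comes from compactness, so we make no practical claim for small scenes with many features. A factor $\log^2n$ remains between the search bounds. The loss charges for missed targets and does not require that all be found. Finally, our lower bound for linear estimation concerns its mean square error on a static design. It does not determine the search loss of the greedy rule of [AL03], and whether that rule attains the optimal exponent remains open.

## References

[ABL17] P. Awasthi, M.-F. Balcan and P. M. Long. The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*, 63, 2017.

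[AL03] T. Avraham and M. Lindenbaum. Attention-based dynamic visual search using inner-scene similarity: algorithms and bounds. Computer Science Department, Technion, 2003.

[BBL05] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

[BBZ07] M.-F. Balcan, A. Broder and T. Zhang. Margin based active learning. *COLT*, 2007.

[CKN11] J. Cheeger, B. Kleiner and A. Naor. Compression bounds for Lipschitz maps from the Heisenberg group to $L_1$. *Acta Mathematica*, 207, 2011.

[CN08] R. Castro and R. Nowak. Minimax bounds for active learning. *IEEE Transactions on Information Theory*, 54, 2008.

[CN20] A. Cesaroni and M. Novaga. Second-order asymptotics of the fractional perimeter as $s\to1$. arXiv:2001.11415, 2020.

[CWN05] R. Castro, R. Willett and R. Nowak. Faster rates in regression via active learning. *NIPS*, 2005.

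[Don99] D. L. Donoho. Wedgelets: nearly minimax estimation of edges. *Annals of Statistics*, 27, 1999.

[ELMM26] X. Emery, C. Lantuéjoul, N. Mery and M. Maleki. Towards a complete characterization of indicator variograms and madograms. arXiv:2601.19800, 2026.

[Gal11] B. Galerne. Computation of the perimeter of measurable sets via their covariogram. Applications to random sets. *Image Analysis and Stereology*, 30, 2011.

[GKX+12] R. Garnett, Y. Krishnamurthy, X. Xiong, J. Schneider and R. Mann. Bayesian optimal active search and surveying. *ICML*, 2012.

[Jou83] A. G. Journel. Nonparametric estimation of spatial distributions. *Mathematical Geology*, 15, 1983.

[JR21] H. Jiang and A. Rostamizadeh. Active covering. *ICML*, 2021.

[Kor99] A. Korostelev. On minimax rates of convergence in image models under sequential design. *Statistics and Probability Letters*, 43, 1999.

[KS21] H. Knüpfer and W. Shi. Second order expansion for the nonlocal perimeter functional. arXiv:2110.12378, 2021.

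[KT93] A. Korostelev and A. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

[Mat73] G. Matheron. The intrinsic random functions and their applications. *Advances in Applied Probability*, 5, 1973.

[Mat75] G. Matheron. *Random Sets and Integral Geometry*. Wiley, 1975.

[Pol49] G. Pólya. Remarks on characteristic functions. *Proceedings of the Berkeley Symposium on Mathematical Statistics and Probability*, 1949.

[Rit00] K. Ritter. *Average-Case Analysis of Numerical Problems*. Springer, 2000.

[Swi65] P. Switzer. A random set process in the plane with a Markovian property. *Annals of Mathematical Statistics*, 36, 1965.
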